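\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{Age-Optimal Cyclic Schedulers Need Not Spread Packets Evenly: A Two-Thirds Power Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the cyclic patterns that minimize the weighted sum age of information (AoI) spread the packets of each source evenly, as existing scheduler designs presume. They need not. For a system of $N\ge 42$ sources with unit service times and no drops, we find an exactly optimal pattern, and show that every optimal pattern departs from proportional service by $\Omega(N)$ packets. In a five-source system where one source has success probability $u\to0$ and weight of order $u$, every pattern within $o(u^{2/3})$ of the optimum sends almost all packets of that source in bursts of about $(4/3)^{1/3}u^{-2/3}$ packets. This exponent is the largest possible: in any system, if some sources are scaled in this way and all other parameters are fixed, their jitter in near-optimal patterns is $O(u^{-2/3})$. With deterministic service times and a single lossy source, the jitter is either bounded or of exactly this order, and the second case first occurs with four sources.
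\end{abstract}

\section{Introduction}
In a generate-at-will (GAW) status update system, a server repeatedly selects one of $N$ sources, which takes a fresh sample and transmits it over a shared link. The age of information (AoI) of a source is the time elapsed since the generation of its latest delivered sample \cite{survey}, and the weighted sum of the mean ages is called the system AoI. A server that cannot observe packet drops may simply repeat a pattern that has been computed offline.

Akar, Liyanaarachchi and Ulukus \cite{akar} construct such patterns in two stages, for heterogeneous service times and drop probabilities; see also the journal version \cite{journal}. They first decide how often each source should appear. They then spread these appearances evenly, using a variant of the deficit round robin (DRR) fair queueing algorithm \cite{drr}. The Eywa framework \cite{eywa} and the uniform schedulers of \cite{zhu} also aim at even spacing.

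In this paper, we examine the premise of the second stage: \emph{is an age-optimal pattern evenly spread, and if not, how uneven can it be?} Exact periodicity of all sources is usually impossible. However, any frequencies can be followed to within one packet \cite{tijdeman}, and each source on its own prefers equal gaps. One might therefore expect optimal patterns to stay within a few packets of proportional service. We show that they can instead alternate between two different local patterns, each of which is kept for an unboundedly long time.

The closest earlier results concern two sources, for which the most uniform arrangement of given counts is optimal, both without drops \cite{gamgam} and with drops \cite{two,journal}. For more sources, balanced sequences are optimal for multimodular costs when they exist \cite{altman}. The case of unit service times without drops is the maintenance scheduling problem, for which optimal cyclic schedules exist \cite{anily} and approximation algorithms are known \cite{barnoy,ksy}. A numerical trade-off between periodicity and fairness was reported in \cite{rom}. We are not aware of an earlier proof that optimality forces unbounded unevenness, or of a result on its growth rate. The mechanism we find, in which a cost per switch competes with the energy of a sawtooth, is familiar from microphase separation \cite{ohta,muller}. In scheduling, no switching cost is imposed; we show that one arises from the competition for slots.

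We make three contributions. 1) We call a source \emph{weak} if its success probability $u$ and its weight vanish at the same rate. With all other parameters fixed, we prove that weak sources have jitter $O(u^{-2/3})$ in near-optimal patterns (Theorem~\ref{thm:upper}). 2) For deterministic service times, one weak source and otherwise error-free sources, we prove that this jitter is either $O(1)$ or $\Theta(u^{-2/3})$, and that four is the least number of sources for which the latter occurs (Theorem~\ref{thm:dich}). 3) For a family of systems with unit service times, we prove that patterns within $b$ packets of proportional service exceed a common lower bound by $\Omega(1/b)$ (Theorem~\ref{thm:lag}). We solve the error-free members of this family exactly for $N\ge42$ (Theorem~\ref{thm:large}), and its five-source member as $u\to0$, with sharp constants (Theorem~\ref{thm:sharp}).

\section{System Model}
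We use the model of \cite{akar}. A source-$n$ packet has a service time with mean $s_n>0$ and variance $v_n<\infty$. It is dropped with probability $p_n<1$, and $u_n=1-p_n$. All service times and drops are independent. A pattern $P$ is a finite sequence in which source-$n$ appears $K_n\ge1$ times, and the server repeats it without idling. For weights $w_n>0$, which we do not normalize, let
\begin{align}
\Delta(P)=\sum_{n=1}^N w_n\mathbb E[\Delta_n],\qquad \Delta^*=\inf_P\Delta(P),
\end{align}
where $\mathbb E[\Delta_n]$ is the mean AoI of source-$n$. A pattern is \emph{$\epsilon$-optimal} if $\Delta(P)\le\Delta^*+\epsilon$.

We place the repeated pattern on a nominal time axis, on which every packet lasts for its mean service time. One period has length $L=\sum_nK_ns_n$. Let $t_{n,k}$, $k\in\mathbb Z$, be the completion times of the source-$n$ packets, whether successful or not. The \emph{gaps} $y_{n,k}=t_{n,k}-t_{n,k-1}$ have average $T_n=L/K_n$, and the \emph{rate} of source-$n$ is $\lambda_n=1/T_n$. We write $\nu_n(W)$ for the number of source-$n$ completions in a time interval or segment of packets $W$.

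We use two measures of unevenness. The \emph{lag} of $P$ is the least $b\ge1$ such that every segment $W$ admits a number $\theta$ with
\begin{align}
|\nu_n(W)-\theta K_n|\le b,\qquad 1\le n\le N. \label{eq:lag}
\end{align}
The spreading algorithm of \cite{akar} has lag $1$ for any counts and any tie-breaking. Indeed, its deficit counters grow in proportion to $K_n$, fall by one at each insertion, and stay in $[0,1]$.

The \emph{jitter} $J_n$ of source-$n$ is defined by
\begin{align}
x_{n,k}=\sum_{j\ge0}p_n^j\,(y_{n,k-j}-T_n),\qquad J_n^2=\frac1{K_n}\sum_{k=1}^{K_n}x_{n,k}^2, \label{eq:x}
\end{align}
with $0^0=1$. Just before $t_{n,k}$, the expected nominal time since the last delivery is $T_n/u_n+x_{n,k}$. Thus, $J_n$ is the root-mean-square fluctuation of this time over the pattern. It vanishes exactly when source-$n$ is served periodically.

\section{Analytical Method}
We first separate the effect of the rates from that of the spreading. A two-source form of this separation appears in \cite{two,journal}. We omit the source index in the proofs of this section. Define
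\begin{align}
Q_n=\frac12\sum_{k=1}^{K_n}\sum_{j\in\mathbb Z}p_n^{|j|}y_{n,k}\,y_{n,k+j}
=\int_0^L\!\!\int_0^\infty p_n^{\nu_n((t-\xi,t])}\,d\xi\,dt. \label{eq:Q}
\end{align}
The two forms agree, as is seen by splitting the integral according to the gaps containing $t-\xi$ and $t$. Also, let $V_n(j)$ be the average over $k$ of $(t_{n,k+j}-t_{n,k}-jT_n)^2$.

\begin{lemma}\label{lem:age}
For every pattern,
\begin{align}
\mathbb E[\Delta_n]=s_n+\frac12\sum_m\lambda_mv_m+\frac{Q_n}{L},\qquad
\frac{Q_n}{L}=\frac{1+p_n}{2u_n}T_n+\frac{1-p_n^2}{2T_n}J_n^2, \label{eq:age}\\
(1+p_n)J_n^2=\sum_{j\ge1}u_np_n^{j-1}V_n(j),\qquad V_n(j)\le(2+ju_n)^2J_n^2. \label{eq:V}
\end{align}
A pattern with lag $b$ has $J_n\le b\,(T_n+\sum_ms_m)$.
\end{lemma}

\begin{proof}
By \cite[Sec.~II]{akar}, $\mathbb E[\Delta_n]=s_n+\mathbb E[Y^2]/(2\mathbb E[Y])$, where $Y$ is the time between consecutive deliveries. This time starts at a uniformly distributed appearance of the source and spans $X$ gaps, with $\Pr(X>i)=p^i$. Given the start and $X$, its mean is the nominal length $\hat Y$ of these gaps, and its variance is the sum of the variances of their packets. Hence $\mathbb E[Y]=T/u$, the mean conditional variance is $(T/u)\sum_m\lambda_mv_m$, and
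\begin{align*}
\mathbb E[\hat Y^2]=\frac1{K_n}\sum_k\sum_{i,i'\ge0}p^{\max(i,i')}y_{k+i}y_{k+i'}=\frac{2Q}{uK_n}.
\end{align*}
This gives the first identity in \eqref{eq:age}. Expanding the squares of $T/u+x_k=\sum_jp^jy_{k-j}$ gives $2Q=(1-p^2)\sum_k(T/u+x_k)^2$. Since $\sum_kx_k=0$, the second identity follows. Comparing it with $\mathbb E[\hat Y^2]=(1+p)T^2/u^2+\mathbb E[V(X)]$ gives the identity in \eqref{eq:V}.

The recursion $x_k=px_{k-1}+y_k-T$ yields
\begin{align*}
t_{k+j}-t_k-jT=x_{k+j}-x_k+u\sum_{i=0}^{j-1}x_{k+i},
\end{align*}
and the triangle inequality gives the bound in \eqref{eq:V}. Finally, for $W=(t_k,t_{k+j}]$, write $\nu_m(W)=\theta K_m+e_m$ with $|e_m|\le b$. Then $t_{k+j}-t_k-jT=\sum_ms_me_m-Te_n$, and the last claim follows from \eqref{eq:V}.
\end{proof}

\section{System AoI Optimization with Weak Sources}\label{sec:weak}
We fix the service time distributions and partition the sources into two non-empty sets. The \emph{regular} sources $m\in\mathcal R$ have fixed weights and drop probabilities. The \emph{weak} sources $n\in\mathcal W$ have
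\begin{align}
u_n=u,\qquad w_n=\frac{2\gamma_nu}{2-u},\qquad 0<u\le1, \label{eq:scale}
\end{align}
for fixed $\gamma_n>0$. Under this scaling, the square root law of \cite{akar} gives every source a share of the link that is bounded away from zero. In this section, $c$, $C$ and the implied constants are positive and may depend on all fixed parameters, but not on $u$, $b$ or the pattern.

With $\bar s=\sum_nw_ns_n$, Lemma~\ref{lem:age} gives
\begin{align}
\Delta(P)&=\bar s+G(P)+u^2\sum_{n\in\mathcal W}\gamma_n\lambda_nJ_n^2, \label{eq:split}\\
G(P)&=\frac UL+\sum_{n\in\mathcal W}\gamma_nT_n,\qquad
U=\sum_{m\in\mathcal R}w_mQ_m+\frac12\Big(\sum_nw_n\Big)\sum_mK_mv_m. \nonumber
\end{align}
Let $G^*=\inf_PG(P)$. The round robin pattern shows that $G^*+1\le G_0$ for a constant $G_0$.

\subsection{An Upper Bound on the Jitter}
We begin by removing long gaps of the regular sources.

\begin{lemma}\label{lem:insert}
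There is a constant $Y_0$ with the following property. If a regular source has a gap longer than $Y_0$, then one regular packet can be inserted so that $U$ falls by at least $2G_0s_{\max}+1$. If $G(P)\le G_0$, this insertion also decreases $G$.
\end{lemma}

\begin{proof}
Let the longest regular gap have length $Y$ and belong to source-$m$. Insert an idle period of length $s_m$ at the packet boundary nearest to its middle. This lengthens one gap of each source. Each $2Q_n$ is a quadratic form in the gaps, whose matrix is non-negative with row sums $(1+p_n)/u_n$. Thus, each regular $Q_n$ grows by at most $C(Y+1)$.

Now fill the idle period with a source-$m$ packet. The gap splits into two parts of length at least $Y/2-s_{\max}$. The integrand of $Q_m$ in \eqref{eq:Q} never increases, and it falls from $1$ to $p_m$ when $t-\xi$ and $t$ lie in the first and second part, respectively. Therefore, $U$ falls by at least $w_mu_m(Y/2-s_{\max})^2-C(Y+1)$, which suffices for large $Y$. Since the new period satisfies $L'\le2L$, the change in $G$ is at most $(U'-U+2G_0s_{\max})/L'<0$.
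\end{proof}

As $U\ge0$, finitely many such insertions make all regular gaps at most $Y_0$.

\begin{theorem}\label{thm:upper}
Under \eqref{eq:scale}, every $u^{2/3}$-optimal pattern has $J_n\le Cu^{-2/3}$ for all $n\in\mathcal W$. Moreover, for every $b\ge1$, some pattern with lag at most $b$ is $C\max(1/b,u^{2/3})$-optimal.
\end{theorem}

\begin{proof}
Fix an integer $h_0>Y_0/s_{\min}$, and let $h\ge h_0$ be an integer. By Lemma~\ref{lem:insert}, some pattern $P$ has $G(P)\le G^*+1/h$ and regular gaps at most $Y_0$. Let $K=\sum_nK_n$. Repeat $P$ $h$ times, and cut the result into $K$ blocks of $h$ packets. To a block $W$, assign the vector $(\nu_n(W)-hK_n/K)_n$. These vectors sum to zero and have maximum norm at most $h$.

The Steinitz lemma \cite{steinitz} states that vectors in $\mathbb R^N$ with norm at most $h$ and zero sum can be ordered so that all partial sums have norm at most $Nh$. Ordering the blocks in this way gives a pattern $P'$ with the same rates as $P$ and with lag at most $2(N+1)h$.

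Each block contains every regular source, so the regular gaps of $P'$ are at most $2Y_0$. In \eqref{eq:Q}, pairs of times within one block contribute the same amount as before. For $m\in\mathcal R$, pairs that straddle a given block boundary contribute at most $\int_0^\infty\xi\,p_m^{\lfloor\xi/(2Y_0)\rfloor}d\xi\le C$. Hence $G(P')\le G^*+C/h$. Since $s_n\le T_n\le G_0/\gamma_n$ for weak sources, Lemma~\ref{lem:age} and \eqref{eq:split} give
\begin{align}
\Delta(P')\le\bar s+G^*+C/h+Cu^2h^2. \label{eq:trade}
\end{align}

Take $h=h_u=h_0+\lceil u^{-2/3}\rceil$. It follows that every $u^{2/3}$-optimal pattern $P$ satisfies
\begin{align}
G(P)-G^*+u^2\sum_{n\in\mathcal W}\gamma_n\lambda_nJ_n^2\le Cu^{2/3}. \label{eq:near}
\end{align}
Here $\lambda_n\ge\gamma_n/G(P)\ge c$, which proves the first claim. For the second, use $\Delta^*\ge\bar s+G^*$ and take $h=\min(h_u,\lfloor b/(2N+2)\rfloor)$ in \eqref{eq:trade}. If this value is below $h_0$, then $b$ is bounded and round robin suffices.
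\end{proof}

\subsection{A Dichotomy}
We next show that, in a basic class of systems, no exponent between $0$ and $2/3$ occurs. The proof uses the critical graph of minimum mean cycle theory \cite{bcoq}.

\begin{theorem}\label{thm:dich}
Suppose that the service times are deterministic, source-$N$ is the only weak source, and the regular sources are error-free. As $u\to0$, exactly one of the following holds:
\begin{itemize}
\item[(E)] every $u^2$-optimal pattern has $J_N=O(1)$;
\item[(S)] every $u^{2/3}$-optimal pattern has $J_N=\Theta(u^{-2/3})$, and hence lag $\Omega(u^{-2/3})$.
\end{itemize}
Case (E) always holds for $N\le3$. Case (S) holds for some system with $N=4$.
\end{theorem}

\begin{proof}
Write $\gamma,\lambda,T,t_k$ for the quantities of source-$N$. Note that $G$ does not depend on $u$ here.

\emph{Step 1: A finite graph.} The state at a packet boundary is the vector $(a_m)_{m\in\mathcal R}$ of times since the last completions. Its entries are sums of service times, so finitely many states have all entries at most $Y_0$. Take these states as vertices. A packet of length $s$ that leads from one vertex to another is an edge of cost $\sum_{m\in\mathcal R}w_m(a_ms+s^2/2)$. A pattern with regular gaps at most $Y_0$ is a closed walk of cost $U$.

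Let $\mathcal C$ be the convex hull of the points $(\lambda,U/L)$ of the simple cycles. It contains the point of every closed walk. Conversely, each of its points with $\lambda>0$ is approached by patterns that concatenate long repetitions of cycles. By Lemma~\ref{lem:insert}, $G^*$ is therefore the minimum of $\omega+\gamma/\lambda$ over $(\lambda,\omega)\in\mathcal C$. Let $(\lambda^*,\omega^*)$ attain it, and put
\begin{align*}
\pi=\gamma/(\lambda^*)^2,\qquad \zeta=\omega^*-\pi\lambda^*,\qquad Z=U-\pi K_N-\zeta L.
\end{align*}
Then $|\zeta|\le G^*$, and every pattern satisfies
\begin{align}
G-G^*=Z/L+\pi(\lambda-\lambda^*)^2/\lambda. \label{eq:Z}
\end{align}
The quantity $Z$ is additive over edges. By first-order optimality, it is non-negative on closed walks.

Call the simple cycles with $Z=0$, and their edges, \emph{tight}. The point $(\lambda^*,\omega^*)$ is a convex combination of points of tight cycles. The tight edges form disjoint strongly connected components. Every closed walk of tight edges has $Z=0$: the paths that complete its edges to tight cycles form, in reverse order, a closed walk of value $-Z$. Let $\Lambda_i$ be the interval spanned by the rates $\lambda$ of the simple cycles in component $i$.

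\emph{Step 2: If $\lambda^*\in\Lambda_i$ for some $i$, then (E) holds.} If a cycle of this component has rate $\lambda^*$, we repeat it. Otherwise, the component has two closed walks through a common vertex, with rates on opposite sides of $\lambda^*$. We concatenate copies of them, choosing the higher rate whenever $\nu_N((0,t])<\lambda^*t$. In both cases, we obtain arbitrarily long patterns with $Z=0$ and $|\nu_N((0,t])-\lambda^*t|\le C$ on $[0,L]$. They have $\lambda\to\lambda^*$ and uniformly bounded $V_N(j)$. By \eqref{eq:V}, \eqref{eq:split} and \eqref{eq:Z}, $\Delta^*\le\bar s+G^*+Cu^2$. Then \eqref{eq:split} gives (E).

\emph{Step 3: Otherwise, (S) holds.} Choose $0<\eta<\lambda^*/4$ such that every $\Lambda_i$ is at distance at least $4\eta$ from $\lambda^*$. A walk $W$ of tight edges decomposes into cycles of one component and a path of bounded length. If its duration is $|W|$, then
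\begin{align}
\big|\nu_N(W)-\lambda^*|W|\big|\ge4\eta|W|-C. \label{eq:drift}
\end{align}

Let $P$ be $u^{2/3}$-optimal. Each insertion of Lemma~\ref{lem:insert} lowers $Z$ by at least one. Hence $Z(P)\ge0$, and at most $Z(P)$ insertions turn $P$ into a closed walk with $Z\le Z(P)$. Every non-tight simple cycle has $Z\ge c$, so this walk uses non-tight edges at most $CZ(P)$ times. Thus, at most $CZ(P)$ cuts per period divide $P$ into single packets and walks of tight edges. By \eqref{eq:near} and \eqref{eq:Z}, there are at most $Cu^{2/3}$ cuts per unit time, and $\lambda\to\lambda^*$.

Let $\ell=cu^{-2/3}$ with $c$ small, and repeat $P$ so that $L\ge2\ell$. Each period then contains at least $L/(4\ell)$ disjoint intervals of length $\ell$ without a cut. For small $u$, \eqref{eq:drift} shows that each such interval $I$ has $|\nu_N(I)-\lambda\ell|\ge3\eta\ell$. Put
\begin{align*}
e_k(j)=t_{k+j}-t_k-jT,\qquad j_+=\lceil(\lambda+\eta)\ell\rceil,\qquad j_-=\lfloor(\lambda-\eta)\ell\rfloor.
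\end{align*}
If $I$ has too many completions, at least $\eta\ell$ indices $k$ have $t_k,t_{k+j_+}\in I$, and each has $e_k(j_+)\le-\eta T\ell$. If $I$ has too few, at least $\eta\ell$ indices $k$ have $I\subseteq[t_k,t_{k+j_-}]$. An index that covers $q\ge1$ intervals in this way has $e_k(j_-)\ge(q-1+\eta T)\ell\ge q\eta T\ell$. Summing over a period,
\begin{align*}
K_N\big(V_N(j_+)+V_N(j_-)\big)\ge\frac{L}{4\ell}\,\eta\ell\,(\eta T\ell)^2.
\end{align*}
Since $uj_\pm\le1$ for small $u$, \eqref{eq:V} gives $J_N\ge c\ell$. Theorem~\ref{thm:upper} gives the matching upper bound, and Lemma~\ref{lem:age} gives the bound on the lag.

\emph{Step 4: At most three sources.} For $N=2$, every cycle visits the state $0$, so there is only one component. For $N=3$, take a tight cycle. If no $1$ is directly followed by a $2$, each maximal block of $2$'s is preceded by a $3$. Swap every such block with the preceding $3$. This moves all $2$'s earlier by $s_3$, and preserves $\lambda$, $Z$ and the regular gaps. After finitely many repetitions, the walk contains $[1~2]$ and therefore visits the state $(s_2,0)$. The interval of the component of this state thus contains the rates of all tight cycles, and hence $\lambda^*$.

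\emph{Step 5: Four sources.} Let $(s_1,\ldots,s_4)=(10,1,1,2)$, $(w_1,w_2,w_3)=(80,2,2)$ and $\gamma=11/24$, and take $Y_0\ge24$. Assign the penalty $40(y-11)(y-12)$ to a source-1 gap of length $y$, and $(y-22)(y-24)$ to a gap of source 2 or 3. If $Z_0$ is the total penalty, then $10K_1+K_2+K_3=L-2K_4$ gives
\begin{align*}
U=484L+1056K_4+Z_0.
\end{align*}

The only negative penalty is $-1$, for a gap of length 23 of source 2 or 3. By symmetry, consider such a gap of source 2. If it overlaps a source-1 gap of length $y\notin\{11,12\}$, charge it to that gap. The latter receives at most $2(y/23+2)$ charges, which is less than a third of its penalty. Otherwise, our gap contains exactly two $1$'s, which are not adjacent. Its other packets are the final $2$ and either two $3$'s or one $4$. With two $3$'s, charge it to the source-3 gap of length 1 or 11 inside it, whose penalty is at least 143. With one $4$, charge it to the source-3 gap that contains it. A gap charged $j$ times in this way has length at least $23j+2$ and penalty at least $3j$.

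Every positive penalty is thus charged at most a third of its value. Hence $Z_0\ge0$, with equality only if all penalties vanish. In that case, each space between consecutive $1$'s has length 1 or 2, and sources 2 and 3 each appear once in every second space. If they use different spaces, there is no room for a $4$, and $\lambda=0$. If they use the same spaces, each remaining space holds a $4$, and $\lambda=1/24$. Both cases occur, in $[1~2~1~3]$ and $[1~2~3~1~4]$.

Since $1056\lambda+\gamma/\lambda$ is minimized at $1/48$, we obtain $\lambda^*=1/48$ and $Z=Z_0$. A component with $\lambda^*\in\Lambda_i$ would contain a closed walk with $Z=0$ and $0<\lambda<1/24$. There is no such walk, so (S) holds.
\end{proof}

\section{System AoI Optimization with Unit Service Times}\label{sec:unit}
We now determine optimal patterns in a family where every packet takes exactly one slot. There are $N=M+4$ sources. Sources 1 to 4 are error-free, and the $M\ge1$ \emph{minor} sources have arbitrary drop probabilities. The weights are
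\begin{align}
(w_1,w_2,w_3,w_4)=(6,1,1,1),\qquad w_n=\frac{u_n}{4M^2(1+p_n)},\quad n\ge5. \label{eq:family}
\end{align}
For $M=1$, this is the scaling \eqref{eq:scale} with $\gamma_5=1/8$. Let $F$ be the number of minor packets in a period, and let $f=F/L$.

Assign the penalty $3(y-2)(y-3)$ to a source-1 gap of length $y$, and $(y-6)^2/2$ to a gap of source 2, 3 or 4. All penalties are non-negative. Let $D$ be their sum over a period. Since
\begin{align*}
3y^2=3(y-2)(y-3)+15y-18,\qquad y^2/2=(y-6)^2/2+6y-18,
\end{align*}
sources 1 to 4 contribute $24+18f+D/L$ to the system AoI. Adding the minor sources by Lemma~\ref{lem:age}, we find that the \emph{excess} $\mathcal E(P)=\Delta(P)-27-\sum_{n\ge5}w_n$ satisfies
\begin{align}
\mathcal E(P)=\frac DL+\sum_{n\ge5}\frac{(T_n-12M)^2+u_n^2J_n^2}{8M^2T_n}\ \ge\ \frac DL+\frac{(12f-1)^2}{8f}. \label{eq:excess}
\end{align}
The inequality follows from convexity in the rates $\lambda_n$.

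Consider the two frames
\begin{align}
A=[2~1~3~1~4~1],\qquad B_n=[2~1~3~n~1~4],\quad n\ge5.
\end{align}
In any concatenation of frames, the only penalized gaps are source-4 gaps of length 5 or 7, one for each change between $A$ and $B$ frames. To obtain $f=1/12$, the two kinds must be equally frequent. In particular, for any drop probabilities, the pattern
\begin{align}
P_M=A^MB_5B_6\cdots B_{M+4}
\end{align}
serves each minor source periodically and has $\mathcal E(P_M)=1/(12M)$.

\subsection{The Cost of Even Spreading}
We show that no pattern, whether or not it is built from frames, avoids the cost of these changes. Window $i$ consists of the slots $i,\ldots,i+5$. The index $i$ has \emph{type A} if source-1 occupies the three slots of one parity in this window, and sources 2, 3 and 4 occupy one slot each. It has \emph{type B} if the window contains sources 2, 3 and 4 once each, source-1 twice, and one minor packet. Otherwise, it is \emph{irregular}. Let $n_A,n_B,n_I$ count these indices in a period. Counting the minor packets in all windows gives
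\begin{align}
n_B\le6F\le n_B+6n_I. \label{eq:count}
\end{align}
An \emph{A-run} is a maximal interval of type A indices. A \emph{break} is the interval between two consecutive A-runs.

\begin{lemma}\label{lem:windows}
We have $n_I\le38D$. Moreover, each break can be assigned a number $\delta\ge1$ such that it has at most $54\delta$ irregular indices, and these numbers sum to at most $D$ over a period. In particular, a period has at most $D$ A-runs.
\end{lemma}

\begin{proof}
Regard a gap as the closed interval between its two slots. Suppose that no penalized gap meets $[i-3,i+8]$. In this range, sources 2, 3 and 4 each fill one residue class modulo 6. Source-1 appears two or three times in window $i$, and two appearances give type B. Three appearances give type A, unless they are at $i,i+2,i+5$ or at $i,i+3,i+5$. In the first case, the previous $1$ would be at $i-2$ or $i-3$. In the second, the next $1$ would be at $i+7$ or $i+8$. These slots belong to the classes of sources 2, 3 and 4, so neither case occurs.

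Thus, every irregular index $i$ has a penalized gap meeting $[i-3,i+8]$. A penalized gap of length $y$ meets $y+12$ such ranges, which is at most 38 times its penalty. This proves $n_I\le38D$.

For a break $\{i+1,\ldots,i'-1\}$, let $\delta$ be the total penalty of the gaps that end in $[i+6,i'+5]$. These ranges are disjoint for different breaks. Suppose that $\delta<1$. Then at most one of these gaps is penalized, and it is a gap of length 5 or 7 of source 2, 3 or 4. If there is one, the three sources do not share a parity in window $i'$, a contradiction. If there is none, they fill all slots of one parity in $[i,i'+5]$. Source-1 can then only make steps of length 2, so $i+1$ has type A, again a contradiction. Hence $\delta\ge1$.

Finally, if $i+9\le j\le i'-9$, every gap of sources 1 to 4 that meets $[j-3,j+8]$ ends in $[i+6,i'+5]$, because window $i'$ contains all four sources. The break therefore has at most $38\delta+16\le54\delta$ irregular indices.
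\end{proof}

\begin{theorem}\label{thm:lag}
In the family \eqref{eq:family}, every pattern with lag $b$ has $\mathcal E\ge1/(8400\,b)$. Consequently, for any drop probabilities of the minor sources, every pattern that is at least as good as $P_M$ has lag at least $M/700$.
\end{theorem}

\begin{proof}
Let $\kappa=K_1/K_2$. A run of $6r$ type A indices gives a segment with $3r$ packets of source-1 and $r$ of source-2. For type B, the counts are $2r$ and $r$. By \eqref{eq:lag}, such runs imply, respectively,
\begin{align}
r|3-\kappa|\le b(1+\kappa),\qquad r|2-\kappa|\le b(1+\kappa). \label{eq:kappa}
\end{align}
Take $r=\lfloor7b\rfloor+1\le8b$. The first inequality then forces $\kappa>5/2$ and the second forces $\kappa<5/2$. Hence one of the two types has no run of length $6r$.

If this is type A, then $n_A\le6rD$, and \eqref{eq:count} gives $6F\ge L-(6r+38)D$. If it is type B, note that each maximal run of type B is followed by an A-run or an irregular index. There are thus at most $39D$ such runs, and $6F\le(234r+228)D$. When $1/24<f<1/8$, either bound gives $2100\,bD\ge L/4$. For all other $f$, the last term of \eqref{eq:excess} is at least $1/4$.
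\end{proof}

The infimum of $\mathcal E$ tends to zero as $M$ grows. In contrast, the excess of the spreading algorithm of \cite{akar} stays bounded away from zero, whatever counts it is given.

\subsection{An Exact Optimum for Large-Scale Systems}

\begin{theorem}\label{thm:large}
In the family \eqref{eq:family}, let all sources be error-free and let $M\ge38$. Then $P_M$ is optimal. Every optimal pattern has an A-run of length at least $6M-38$, and has lag at least $M/7-O(1)$.
\end{theorem}

\begin{proof}
Here \eqref{eq:excess} reads $\mathcal E=(D+H)/L$, where $H$ is the sum of $(y-12M)^2/(8M^2)$ over the gaps of the minor sources. Call such a gap \emph{short} if $y\le9M$. Call an irregular index \emph{heavy} if its break has at least 108 irregular indices, or if the pattern has no A-run. A break with $\iota\ge108$ irregular indices has $\delta\ge\iota/54\ge1+\iota/108$. Therefore, by Lemma~\ref{lem:windows}, the number of A-runs plus $1/108$ times the number of heavy indices is at most $D$.

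Associate with a minor gap $\Gamma$ from slot $t$ to slot $t+y$ the indices $t,\ldots,t+y-1$. The index of a minor slot never has type A, so each A-run lies within one gap of each minor source. Let $a(\Gamma)$ and $h(\Gamma)$ count the A-runs and the heavy indices in $\Gamma$. Let $\sigma(\Gamma)$ count the short gaps, of any minor source, that start in $\Gamma$. Define
\begin{align}
\chi(\Gamma)=a(\Gamma)+\frac{h(\Gamma)}{108}+\sigma(\Gamma)+\frac{(y-12M)^2}{8M}-M\,\mathbf 1\{\Gamma\text{ is short}\}. \label{eq:credit}
\end{align}
Each index lies in exactly $M$ minor gaps. In the sum over a period, the third and fifth terms cancel, and $\sum_\Gamma\chi(\Gamma)\le M(D+H)$.

We claim that $\chi(\Gamma)\ge y/(12M)$, with equality only if $y=12M$. A short gap has $\chi\ge M/8>3/4\ge y/(12M)$. For any other gap, the first three terms of \eqref{eq:credit} sum to at least one. To see this, suppose that $a(\Gamma)=\sigma(\Gamma)=0$. No minor source then appears twice in the first $9M$ slots of $\Gamma$, so at most $6M+5$ of the first $9M$ indices have type B. At least $3M-5>108$ of them are irregular, and these are all heavy. Hence
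\begin{align*}
\chi(\Gamma)\ge1+\frac{(y-12M)^2}{8M}\ge1+\frac{y-12M}{12M},
\end{align*}
where the last step uses that $y$ is an integer, and is strict unless $y=12M$. This proves the claim. The lengths of the minor gaps sum to $ML$, so $D+H\ge L/(12M)$. Thus, $P_M$ is optimal.

In any optimal pattern, all minor gaps equal $12M$. Then $f=1/12$, $H=0$ and $D=L/(12M)$. By \eqref{eq:count}, $n_A\ge L/2-38D=(6M-38)D$, so one of the at most $D$ A-runs has the stated length. Also, $\sum_{n=2}^4|L-6K_n|\le2D$, which gives $\kappa=5/2+O(1/M)$. The first inequality in \eqref{eq:kappa}, with $r=M-7$, now gives $b\ge M/7-O(1)$.
\end{proof}

\subsection{The Sharp Two-Thirds Law for Five Sources}
Let $M=1$, and write $u,p,T,J,B$ for $u_5,p_5,T_5,J_5,B_5$. In the pattern $A^kB^k$, source-5 has $k-1$ gaps of length 6 and one of length $6k+6$. Hence $V_5$ has period $k$, with $V_5(j)=36j(k-j)$ for $0\le j\le k$. From \eqref{eq:V} and \eqref{eq:excess},
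\begin{align}
\mathcal E(A^kB^k)=\frac1{12k}+\frac{3u^3}{8(1+p)(1-p^k)}\sum_{j=1}^{k-1}j(k-j)p^{j-1}. \label{eq:AkBk}
\end{align}
When $k\to\infty$ and $uk\to0$, this is asymptotic to
\begin{align}
\psi(k)=\frac1{12k}+\frac{u^2k^2}{32},\qquad\text{whose minimum is }\ \frac1{8k_u}\ \text{ at }\ k_u=\Big(\frac4{3u^2}\Big)^{1/3}. \label{eq:psi}
\end{align}

\begin{theorem}\label{thm:sharp}
In the family \eqref{eq:family} with $M=1$, as $u\to0$,
\begin{align}
\Delta^*=27+w_5+\Big(\tfrac18\big(\tfrac34\big)^{1/3}+o(1)\Big)u^{2/3},
\end{align}
and $A^kB^k$ with $k=\lceil k_u\rceil$ is $o(u^{2/3})$-optimal. In every family of $o(u^{2/3})$-optimal patterns:
\begin{itemize}
\item[(i)] all but a vanishing fraction of the source-5 packets lie in breaks that contain $(1+o(1))k_u$ such packets;
\item[(ii)] the A-runs, in which source-5 is silent, cover a fraction $1/2+o(1)$ of the time and have mean length $(6+o(1))k_u$.
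\end{itemize}
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:AkBk}. For the lower bound, it suffices to consider patterns with $\mathcal E=O(u^{2/3})$. By \eqref{eq:excess}, they have $T\to12$ and $D=O(u^{2/3})F$. By \eqref{eq:count}, $n_A=(1/2+o(1))L$, so A-runs exist, and every source-5 slot lies in a break.

Group the source-5 packets by breaks, allowing empty groups. Let $\bar r=\lceil u^{-5/6}\rceil$. Split each group larger than $\bar r$ into groups of $\bar r$ consecutive packets and a remainder. The resulting number $q$ of groups satisfies
\begin{align}
q\le D+F/\bar r. \label{eq:groups}
\end{align}

Consider a group of $r\ge1$ packets, with values $x_1,\ldots,x_r$ from \eqref{eq:x}. Let $\iota$ be the number of irregular indices between its first and last packets. An internal gap of length $y>6$ contains $y-6$ windows without a minor packet. They lie in a break, so they are irregular. Hence $\sum(y-6)_+\le\iota$ over the internal gaps. Multiply $px_j-x_{j+1}=T-y_{j+1}$ by $\phi_j=j(r-j)$ and sum over $1\le j<r$. For $T\ge8$, this gives
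\begin{align*}
\sum_{j=1}^r(p\phi_j-\phi_{j-1})x_j\ge(T-6)\frac{r^3-r}6-\frac{\iota r^2}4\ge\frac{T-6}6\,r^2(r-1-\iota).
\end{align*}
Since $\sum_j(\phi_j-\phi_{j-1})^2\le r^3/3$ and $\phi_j\le r^2/4$, the coefficient vector on the left has Euclidean norm at most $(1+u\bar r)\sqrt{r^3/3}$. Let $r'=(r-1-\iota)_+$, with $r'=0$ for an empty group. By the Cauchy--Schwarz inequality, uniformly over the groups,
\begin{align*}
\sum_{j=1}^rx_j^2\ge(3-o(1))\,r'^3.
\end{align*}

Put $k=F/q$. We have $\sum r'\ge F-q-38D=(1-o(1))F$. Convexity gives
\begin{align}
J^2\ge\frac{3-o(1)}F\sum r'^3\ge(3-o(1))k^2. \label{eq:jensen}
\end{align}
Substituting \eqref{eq:groups} and \eqref{eq:jensen} into \eqref{eq:excess}, we obtain $\mathcal E\ge(1-o(1))\psi(k)-o(u^{2/3})$. By \eqref{eq:psi}, this is the required lower bound.

For $o(u^{2/3})$-optimal patterns, these inequalities are asymptotically tight. Thus, $k/k_u\to1$ and $\sum r'^3=(1+o(1))qk^3$, so that
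\begin{align*}
\sum(r'-k)^2(r'+2k)=\sum(r'^3-3k^2r'+2k^3)=o(qk^3).
\end{align*}
Together with $\sum(r-r')=o(F)$, this shows that all but $o(F)$ packets lie in groups of size $(1+o(1))k_u$. Since $\bar r/k_u\to\infty$, the groups of size $\bar r$ hold $o(F)$ packets, and so do the breaks that were split. This proves (i). Splitting created at most $F/\bar r=o(q)$ groups. The number of A-runs is therefore $(1+o(1))F/k_u$, and their total length is $n_A=(6+o(1))F$. This proves (ii).
\end{proof}

By Theorems~\ref{thm:upper}, \ref{thm:lag} and \ref{thm:sharp}, restricting the lag to at most $b$ increases the optimal system AoI of this five-source system by $\Theta(1/b)$, for all $1\le b\le cu^{-2/3}$ with a small absolute constant $c$.

\section{Numerical Examples}
We evaluate \eqref{eq:AkBk} for the five-source system. All patterns $A^kB^k$ have the same rates, and hence the same mean peak AoI. The pattern $AB$ serves source-5 exactly every 12 slots, and has $\mathcal E=1/12\approx0.0833$ for every $p$. The pattern $A^2B^2$ has $\mathcal E=1/24+3u^2/(8(1+p)^2)$, which is smaller as soon as $p>1/2$.

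Table~\ref{tab:num} takes $k$ to be the integer nearest to $k_u$. The asymptotic expression is already close to the exact excess at $p=0.8$. At $p=0.95$, a drop probability also used in the experiments of \cite{akar}, source-5 is sent eight times in close succession and then waits for 54 slots. The resulting gain over $AB$ is only about $0.25\%$ of the system AoI. Our results describe the structure of optimal patterns, and do not imply that even spreading performs poorly in practice.

\begin{table}[h]
\centering
\caption{Excess of $A^kB^k$ in the five-source system.}
\label{tab:num}
\begin{tabular}{cccccc}
\hline
$p$ & $k_u$ & $k$ & longest source-5 gap & $\mathcal E(A^kB^k)$ & $1/(8k_u)$\\
\hline
0.80 & 3.22 & 3 & 24 & 0.0401 & 0.0388\\
0.90 & 5.11 & 5 & 36 & 0.0249 & 0.0245\\
0.95 & 8.11 & 8 & 54 & 0.0156 & 0.0154\\
\hline
\end{tabular}
\end{table}

\section{Summary}
We have shown that minimizing the system AoI can force a cyclic scheduler to alternate between long phases with different service rates. With unit service times, the necessary lag can grow linearly in the number of error-free sources, or as $u^{-2/3}$ with five sources. When the remaining parameters are fixed, the jitter of weak sources in near-optimal patterns never exceeds the order $u^{-2/3}$. For deterministic service times and one lossy source, it is either bounded or of this order. We leave open whether the constant in Theorem~\ref{thm:upper} can be made uniform in the drop probabilities of the regular sources, and whether three sources can exhibit this behavior when more than one of them is lossy.

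\end{document}
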